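# Plug-in Estimation with Subsampled Hadamard and Fourier Transforms: Exact Asymptotics for Every Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in methods recover an image by alternating a least-squares step with a denoiser. Their error is known exactly for rotationally invariant measurement matrices, but they are usually run with a randomly signed, subsampled Hadamard or Fourier transform. This paper determines their large-system behavior for these transforms, for every bounded image and every local Lipschitz denoiser, including convolutional networks. The answer differs from the usual scalar state evolution: the effective noise has a pixel-dependent variance and comes with a memory term. The scalar recursion can predict perfect recovery while the true error diverges. We then show that convex estimators are governed by a deterministic convex program, a counterpart of Gordon's min-max theorem for these transforms. It yields their exact risk on each image and a sharp criterion for $\ell_1$ recovery on each support.

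## 1 Introduction

An image $x^0$ with $N$ pixels is to be recovered from

$$y=Ax^0+w,\qquad A=\mathrm{diag}(s)FD. \tag{1}$$

Here $F$ is the Walsh–Hadamard or discrete Fourier transform, $D$ is a diagonal matrix of random signs or phases, $s$ selects or weights the frequencies, and $w$ is Gaussian noise.

Vector approximate message passing (VAMP) [2, 3] is a standard way to plug an image denoiser into this problem. Fletcher, Rangan, Sarkar and Schniter [1] analyzed it for non-separable denoisers, following the analysis of AMP in [4]. They showed that the denoiser's input behaves like $x^0$ plus white Gaussian noise, whose variance follows a scalar *state evolution* (SE). Their theorem needs Haar distributed right singular vectors. Their imaging experiments use instead the operator (1), fixed photographs and a convolutional network. We ask for the exact behavior of that experiment.

Universality results suggest that the Haar answer carries over. Dudeja, Lu and Sen [5, 6] and Wang, Zhong and Fan [7] proved this for separable nonlinearities, when the signal is i.i.d. or the matrix is invariant under permutations of the pixels. Lovig, Wang and Fan [8] allow non-separable denoisers, for matrices with independent entries. Gorini, Jones, Kunisky and Pesenti [9] treat deterministic transforms, for polynomial algorithms that act identically on all coordinates.

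None of these results describes a fixed image measured by (1), and no universality theorem can. Combs and dyadic blocks have long been known to be bad signals for random Fourier and Hadamard sampling [10, 11]. Section 5.1 gives an example in which the scalar SE decays geometrically while the true error grows geometrically.

The contribution of this paper is the theory that replaces universality.

- **Theorem 1** gives an exact SE for VAMP, and for other algorithms built from linear steps and local denoisers, on an arbitrary bounded image. Corollary 1 shows that pixelwise Onsager corrections restore Gaussian errors.
- **Theorem 2** reduces convex regularized least squares to a deterministic convex program. For Gaussian matrices this role is played by Gordon's theorem [12].
- **Corollary 2** gives the criterion for $\ell_1$ recovery on an arbitrary support. It replaces the Donoho–Tanner curve [13].

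The proofs use several existing ideas. Tree expansions of AMP go back to [14], and trees with distinct labels serve as Gaussian building blocks in [15, 9]. Removing vertices of degree two from even graphs is taken from [5, 7]. The dominance of cactus graphs and coordinate-dependent Onsager terms appear in [9], and diagonal-valued expectations in [16]. Studying a convex estimator by starting message passing at its fixed point follows [17, 18].

The new starting point is that the measurement operator, together with *all* deterministic diagonal matrices, generates an algebra with small off-diagonal entries (Lemma 1). The image can therefore be absorbed into the operators and need not be averaged out. Proofs are in the Supplementary Material.

## 2 Review of Vector AMP

Changing the signs of rows in (1) affects neither $A^*A$ nor $A^*y$, so we may assume that the entries of $s$ have a symmetric law. Multiplying by the unitary matrix $D^*F^*$, and keeping the names $y$ and $w$, we obtain

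$$y=Sx^0+w,\qquad S:=D^*F^*\mathrm{diag}(s)FD.$$

Vectors are identified with diagonal matrices, operations on them are entrywise, and $\langle\cdot\rangle$ is the average over pixels. With precisions measured in units of the postulated noise precision, VAMP iterates

$$
\begin{aligned}
\hat x_{2k}&=G_k(Sy+\gamma_{2k}r_{2k}), & r_{1k}&=(\hat x_{2k}-\alpha_{2k}r_{2k})/(1-\alpha_{2k}),\\
\hat x_{1k}&=g_k(r_{1k}), & r_{2,k+1}&=(\hat x_{1k}-\alpha_{1k}r_{1k})/(1-\alpha_{1k}).
\end{aligned}
$$

Here $G_k=(S^2+\gamma_{2k})^{-1}$ and $g_k$ is the denoiser. In [1] the parameters are scalars, and $\alpha_{1k},\alpha_{2k}$ are the normalized divergences of the two steps. We also allow vectors, as in diagonal expectation propagation [19].

The errors $p_k=r_{1k}-x^0$ and $u_k=r_{2k}-x^0$ satisfy

$$p_k=L_ku_k+L_k'w,\qquad u_{k+1}=\frac{g_k(x^0+p_k)-x^0-\alpha_{1k}p_k}{1-\alpha_{1k}}, \tag{2}$$

where $L_k=(1-\alpha_{2k})^{-1}(G_k\gamma_{2k}-\alpha_{2k})$ and $L_k'=(1-\alpha_{2k})^{-1}G_kS$.

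## 3 Extending the Analysis to Arbitrary Images

The pixels form the grid $\{0,\dots,n-1\}^d$, with $d$ fixed and $N=n^d\to\infty$. The scalar field $\mathbb K$ is $\mathbb R$ for the Hadamard transform and $\mathbb C$ for the Fourier transform. Complex Gaussian variables are circular. Constants $c,C>0$ do not depend on $N$.

**Definition 1.** A sequence of maps $f:(\mathbb K^m)^N\to\mathbb K^N$ is *local* if $|f_i(0)|\le C$ and

$$|f_i(z)-f_i(z')|\le\sum_j\kappa(i-j)\,|z_j-z_j'|$$

for a fixed summable $\kappa:\mathbb Z^d\to[0,\infty)$.

Local maps are uniformly Lipschitz in $\ell_2$, and are closed under sums and composition. They need not be translation invariant.

**Separable and group-based denoisers.** Lipschitz maps acting on single pixels or on bounded patches are local. So is soft thresholding in a compactly supported wavelet basis of fixed depth.

**Convolutional neural networks.** A network with fixed depth, width and filter sizes, bounded weights and Lipschitz activations is a composition of local maps.

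**Assumption 1.** The image is $x^0=f(\zeta)$ for a local map $f$. The vectors $\zeta_i\in\mathbb K^m$ are independent, satisfy $\mathbb E e^{c|\zeta_i|^2}\le2$, and are independent of $(s,D)$.

The $\zeta_i$ may have different laws and may be constants. The assumption therefore covers **every uniformly bounded deterministic image**, as well as nonstationary random textures.

**Definition 2.** For two finite collections $a,a'$ of random vectors, write $a\simeq a'$ if, for all local maps $\varphi,\psi$,

$$\tfrac1N\varphi(a)^*\psi(a)-\tfrac1N\mathbb E\,\varphi(a')^*\psi(a')\to0\quad\text{in probability}.$$

This determines the mean squared error (MSE) and the statistics of patches.

## 4 Large System Limit Analysis

### 4.1 System Model

The matrix $F$ is unitary. The diagonal of $D$ is i.i.d. uniform on $\{\pm1\}$ in the real case and on the unit circle in the complex case. As in the theorem of [1], the $s_\xi$ are i.i.d. with a fixed bounded law, and we assume $\mathbb Es_\xi^2>0$. The noise $w\sim\mathcal N(0,\sigma^2I)$, with $\sigma\ge0$, is independent of the rest. We append $w_i$ to $\zeta_i$.

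A *profile* is a deterministic vector bounded uniformly in $N$. A *filter* is a matrix $\phi(S)$, where $\phi$ is a fixed measurable function with finitely many values.

A *simple operator* is a fixed finite sum of products of profiles and filters. An operator is *admissible* if simple operators approximate it in operator norm, uniformly in $N$ and in the randomness. Examples are all bounded functions of $S$ and, by a Neumann series, $(S^2+\gamma)^{-1}$ for any profile $\gamma\ge c$.

For admissible $T$, the matrix

$$\Delta(T):=\mathbb E\,T$$

is diagonal, so it is a profile. It takes the place of the normalized trace in the Haar theory. We call $T$ *centered* if $\Delta(T)=0$.

We study recursions

$$u_k=f_k(\zeta,p_0,\dots,p_{k-1}),\qquad p_k=L_ku_k, \tag{3}$$

with $f_k$ local and $L_k$ admissible. VAMP has this form, with two multiplications per iteration, when its parameters are profiles with $\gamma_{2k}\ge c$ and $|1-\alpha_{jk}|\ge c$. So do denoising AMP, plug-and-play ADMM and unrolled networks.

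### 4.2 State Evolution

The SE constructs centered, jointly Gaussian vectors $Z_0,Z_1,\dots$ that are independent across pixels and independent of $\zeta$. Given the objects of index below $k$, put

$$U_k=f_k(\zeta,P_0,\dots,P_{k-1}),\qquad \tilde U_k=U_k-\sum_{r<k}B_{kr}Z_r.$$

Here $(B_{kr,i})_{r<k}$ is the least-norm coefficient vector in the linear regression of $U_{k,i}$ on $Z_{0,i},\dots,Z_{k-1,i}$. For $t,l\le k$, set

$$
\begin{aligned}
W_{kt}&=L_k\Big(1_{\{t=k\}}I+\sum_{t\le r<k}B_{kr}T_{rt}\Big),\qquad R_{kt}=\Delta(W_{kt}),\qquad T_{kt}=W_{kt}-R_{kt},\\
\mathbb E\,Z_k\overline{Z_l}&=\sum_{t\le k,\;t'\le l}\Delta\big(T_{kt}\,\mathbb E[\tilde U_t\overline{\tilde U_{t'}}]\,T_{lt'}^*\big),\\
P_k&=Z_k+\sum_{t\le k}R_{kt}\tilde U_t .
\end{aligned}\tag{4}
$$

The recursion is modular. The denoiser enters only through its response to independent Gaussian noise, and the transform only through averages of linear operators.

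**Theorem 1.** Under Assumption 1 and the model of Section 4.1, the profiles in (4) are bounded uniformly in $N$. For every fixed $k$,

$$(\zeta,p_0,\dots,p_k)\simeq(\zeta,P_0,\dots,P_k).$$

*Proof.* See Appendix D. ∎

Two features are absent from the Haar theory. The variance of $Z_k$ depends on the pixel, and $P_k$ contains the memory terms $R_{kt}\tilde U_t$. Pixelwise corrections remove the memory.

**Corollary 1.** In (2), let $u_0$ be a local function of $\zeta$, and put $\tau_{20}=\mathbb E|u_0|^2$. Take $\alpha_{2k}=\Delta(G_k)\gamma_{2k}$ and define

$$
\begin{aligned}
\tau_{1k}&=\Delta(L_k\tau_{2k}L_k^*)+\sigma^2\Delta(L_k'L_k'^*),\qquad Z_k\sim\mathcal N(0,\mathrm{diag}\,\tau_{1k}),\\
\tau_{2,k+1}&=\mathbb E\big|g_k(x^0+Z_k)-x^0-\alpha_{1k}Z_k\big|^2/|1-\alpha_{1k}|^2,
\end{aligned}\tag{5}
$$

where the profile $\alpha_{1k}$ satisfies $\alpha_{1k}\tau_{1k}=\mathbb E[g_k(x^0+Z_k)\overline{Z_k}]$. If the $g_k$ are local, $\gamma_{2k}\ge c$ and $|1-\alpha_{jk}|\ge c$, then $(x^0,r_{1k})\simeq(x^0,x^0+Z_k)$.

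Appendix D also treats two details of the experiments in [1]: parameters computed from the iterates, and a randomly permuted list of singular values.

### 4.3 Convex Estimators

Let $\hat x$ minimize

$$J(v)=\tfrac12\|y-Sv\|^2+\rho(v),\qquad \rho=\sum_i\rho_i.$$

Each $\rho_i$ is a convex function of the pixels within a fixed distance of $i$. We assume $|\rho_i(0)|\le C$ and

$$|\rho_i(v)-\rho_i(v')|\le C(1+|v|+|v'|)|v-v'|,$$

with norms taken on that patch. We also assume $\rho(v)\ge c\|v\|^2-CN$. Examples are the $\ell_1$ and total variation penalties, combined with a ridge term or with a quadratic penalty on out-of-range pixel values.

Let $h$ be a standard Gaussian vector independent of everything else. Call a pair $(V,V')$ of square-integrable random vectors *feasible* if, for every pixel $i$, the numbers $a_i=\mathbb EV_i\overline{h_i}$ and $b_i=\mathbb EV_i'\overline{h_i}$ are real and

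$$\|V_i-a_ih_i\|_{L^2}\le b_i,\qquad \|V_i'-b_ih_i\|_{L^2}\le a_i. \tag{6}$$

Thus the linear part of each vector must cover the remainder of the other. Define the convex program

$$\mathcal V_N=\inf_{(V,V')\text{ feasible}}\frac1N\,\mathbb E\Big[\rho(x^0+V)+\tfrac12\|SV'-w\|^2\Big]. \tag{7}$$

The penalty and the measurements interact in (7) only through two numbers per pixel.

**Theorem 2.** Under the assumptions above, the following hold.

(a) $\frac1N\min J-\mathcal V_N\to0$ in probability.

(b) Suppose $\rho$ is $\mu$-strongly convex for a fixed $\mu>0$. Then $(x^0,\hat x)\simeq(x^0,x^0+V)$ for any feasible pairs whose objective is $\mathcal V_N+o(1)$.

(c) Suppose also that the $\rho_i$ are $C^2$ with uniformly bounded Hessians. Then (5) has a fixed point in profiles, with $\alpha_1=1-\alpha_2=\gamma_1/(\gamma_1+\gamma_2)$ and

$$g(r)=\arg\min_v\ \tfrac12\sum_i\gamma_{1,i}|v_i-r_i|^2+\rho(v),$$

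such that $(x^0,\hat x)\simeq\big(x^0,g(x^0+\sqrt{\tau_1}\,h)\big)$.

*Proof.* See Appendix E. ∎

## 5 Applications

### 5.1 Compressive Image Recovery

Take the Hadamard transform and cut the image into $q$ equal dyadic cells, so that $F=H_q\otimes H_{N/q}$. Conjugation by $(I\otimes H_{N/q})D$ fixes every profile that is constant on cells. It turns $S$ into a block-diagonal matrix with i.i.d. blocks $H_q\,\mathrm{diag}(s_1,\dots,s_q)\,H_q$. For such profiles, $\Delta$ is therefore an average of $q\times q$ matrices.

Suppose the pixels are independent, and their law and the separable denoiser depend only on the cell. Then (4) and (5) are recursions on $q$-vectors, independent of $N$. For $q=1$, (5) is the scalar SE.

For $q>1$ the difference can be extreme. Let $x^0=1_Q$ be the indicator of a quadrant, let $\sigma=0$, and sample each frequency with probability $1/3$. Run scalar VAMP from $r_{20}=0$, with $g(r)=1_Qr$ and with $\alpha_1,\alpha_2$ equal to the mean divergences. Then $L_k=I-3S^2$ and $u_{k+1}=Bp_k$, where $B$ equals $1$ on $Q$ and $-1/3$ elsewhere.

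Since $\mathbb E(1-3s_\xi^2)^2=2$ and $\langle B^2\rangle=1/3$, the scalar SE predicts the MSE $(2/3)^k/8$. But with probability $1/81$ a block has all four frequencies sampled, and on such a block $L_k=-2I$. Projecting on these blocks gives

$$\tfrac1N\mathbb E\|\hat x_{1k}-x^0\|^2\ \ge\ 4^k/81.$$

The unstable modes are rare, so the discrepancy can be small in the first few iterations.

### 5.2 Sparse Recovery on an Arbitrary Support

Let $\sigma=0$ and sample each frequency with probability $\delta\in(0,1)$, so that $\Pi=S^2$ is a projection. Let $x^0$ have independent, possibly deterministic, entries of modulus $0$ or in $[c,C]$. Write $\Omega$ for its support. For fixed $\mu\ge0$, let

$$\hat x_\mu\in\arg\min\{\|v\|_1+\tfrac\mu2\|v\|^2:\ Av=Ax^0\}.$$

Define

$$\Psi_\theta=\inf\Big\{\tfrac1N\mathbb E\|(I-\Pi)V'\|^2:\ (V,V')\text{ feasible},\ V=1\text{ on }\Omega,\ |V|\le\theta\text{ off }\Omega\Big\}.$$

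**Corollary 2.**

(a) If $\liminf_N\Psi_1>0$, then for each $\mu\ge0$ the MSE of $\hat x_\mu$ exceeds a positive constant with probability tending to one.

(b) If $\Psi_\theta\to0$ for some $\theta\in(0,1)$, then for every sufficiently small $\mu>0$ the MSE of $\hat x_\mu$ tends to zero in probability.

*Proof.* See Appendix F. ∎

Along any subsequence on which $\Psi_1$ converges, the transition thus occurs where $\inf\{\theta:\Psi_\theta\to0\}$ crosses $1$.

For an explicit case, take the Hadamard transform, and let a pixel in half $j\in\{1,2\}$ of the image be nonzero with probability $\pi_j$. Let $\mathcal R_j$ be the set of $(a,b)\in[0,\infty)^2$ for which some function $|\phi|\le\theta$ satisfies

$$a=(1-\pi_j)\mathbb E[h_1\phi(h_1)],\qquad a^2+b^2\ge\pi_j+(1-\pi_j)\mathbb E\phi(h_1)^2.$$

Then $\Psi_\theta$ does not depend on $N$. It vanishes exactly when there are $(a_j,b_j)\in\mathcal R_j$ and real numbers $y_j,t_j$ with

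$$b_j=\delta^2y_j+2\delta(1-\delta)t_j,\qquad \delta^2y_j^2+2\delta(1-\delta)(t_1^2+t_2^2)\le a_j^2+b_j^2. \tag{8}$$

For $\pi_1=\pi_2$ this reduces to $b^2/(a^2+b^2)\le\delta$, which at $\theta=1$ is the Donoho–Tanner condition. For $(\pi_1,\pi_2)=(1,0)$ it fails at every $\delta<1$.

## 6 Conclusions

With randomly signed Hadamard and Fourier measurements, plug-in algorithms and convex estimators have an exact large-system description on every bounded image. That description depends on how the image is arranged in space.

The results do not cover nonlocal denoisers such as singular-value thresholding, discontinuous ones such as BM3D, or iteration counts growing with $N$. Corollary 2(b) gives vanishing MSE with a small ridge term. It does not assert exact recovery by basis pursuit.

# Supplementary Material

## A Preliminary Results

We use hypercontractivity in the following form [20, Chapter 10]. Take i.i.d. variables with a fixed law on a finite set. If $X$ is a sum of functions that each depend on at most $m$ of them, then $\|X\|_{L^p}\le C_{p,m}\|X\|_{L^2}$.

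Since $D$ commutes with profiles, every simple operator is $T=D^*T^\circ D$, where $T^\circ$ depends only on $s$.

**Lemma 1.** For simple $T$ we have $\mathbb ET^\circ=\Delta(T)$. For each $p<\infty$,

$$\max_{i,j}\|(T^\circ-\Delta(T))_{ij}\|_{L^p}\le CN^{-1/2}.$$

The constant depends on the profiles in $T$ only through their sup norms.

*Proof.* We may assume that $T$ is a single product. The columns $\chi_\xi$ of $F^*$ are the characters of an abelian group, scaled by $N^{-1/2}$. Conjugation by the diagonal matrix of a character fixes profiles and translates $s$, so it preserves the law of $T^\circ$. Hence $\mathbb ET^\circ$ commutes with all characters. It is therefore diagonal and equals $\mathbb ET$.

By the same symmetry, the law of $|e_i^*T^\circ\chi_\xi|$ does not depend on $\xi$. The squares of these variables sum to at most $\|T\|^2$, so each has second moment $O(1/N)$. Hypercontractivity gives $\|e_i^*T^\circ\chi_\xi\|_{L^4}\le CN^{-1/2}$. This holds for every product and for its adjoint.

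Resampling $s_\xi$ changes each filter in $T^\circ$ by a bounded multiple of $\chi_\xi\chi_\xi^*$. By telescoping and Cauchy–Schwarz, $T^\circ_{ij}$ changes by $O(1/N)$ in $L^2$. The Efron–Stein inequality gives $\mathrm{Var}\,T^\circ_{ij}\le C/N$, and hypercontractivity extends this to $L^p$. ∎

Let $T,T'$ be admissible, and let $v$ be a deterministic vector. Cauchy–Schwarz on each column gives

$$\langle|\Delta(TvT'^*)|\rangle\le C\langle|v|\rangle. \tag{9}$$

If $T$ is centered, it is a centered simple operator plus one of arbitrarily small norm. Lemma 1 then shows, for $v\ge0$ and each $\eta>0$, that

$$\|\Delta(TvT^*)\|_\infty\le C_\eta\langle v\rangle+\eta\|v\|_\infty. \tag{10}$$

We also use the Hermite expansion [21], in real coordinates. Let $Z\sim\mathcal N(0,\Sigma)$, and let $f$ be smooth with bounded derivatives of every positive order. The degree-$m$ component of $f(Z)$ is $f_{(m)}=\frac1{m!}\,\mathbb E\nabla^mf(Z)\cdot{:}Z^{\otimes m}{:}$, where colons denote the Wick product. Moreover,

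$$\sum_m m\|f_{(m)}\|_{L^2}^2=\mathbb E|\Sigma^{1/2}\nabla f(Z)|^2. \tag{11}$$

Finally, let $(Z_j,Z_j')$ be independent centered real Gaussian pairs, with equal variances within each pair. For Lipschitz $f\in C^1$,

$$\mathbb E|f(Z)-f(Z')|^2\le\sum_j\mathbb E|Z_j-Z_j'|^2\;\mathbb E|\partial_jf(Z)|^2. \tag{12}$$

To see this, expand in Hermite polynomials and apply $1-\prod_j\varrho_j^{m_j}\le\sum_jm_j(1-\varrho_j)$ to the correlations $\varrho_j\in[-1,1]$.

## B A General Convergence Result

Consider

$$u_k=f_k(\zeta,z_0,\dots,z_{k-1}),\qquad z_k=\sum_{t\le k}T_{kt}u_t,$$

with $f_k$ local and $T_{kt}$ admissible and centered. Define centered Gaussian vectors $Z_k$, independent across pixels and independent of $\zeta$, by

$$\mathbb EZ_k\overline{Z_l}=\sum_{t\le k,\;t'\le l}\Delta\big(T_{kt}\,\mathbb E[U_t\overline{U_{t'}}]\,T_{lt'}^*\big),\qquad U_t=f_t(\zeta,Z_0,\dots,Z_{t-1}). \tag{13}$$

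By induction, these covariances are positive semidefinite and bounded.

**Theorem 3.** Suppose $\mathbb EU_{k,i}\overline{Z_{r,i}}=0$ for all $r<k$ and all pixels $i$. Then $(\zeta,z_0,\dots,z_k)\simeq(\zeta,Z_0,\dots,Z_k)$ for every fixed $k$.

## C Proof of Theorem 3

### C.1 Tree Sums

Cut the grid into cubes of fixed side $\ell$, called *tiles*. The positions inside a tile are its *ports*. A *weight* assigns to each tile $Q$ a function $\omega(Q)$ of $(\zeta_j)_{j\in Q}$, with moments of every order bounded uniformly in $Q$ and $N$.

A *tree* is a fixed finite rooted tree whose root has one child, with the following labels.

- Each non-root vertex has a weight.
- Each edge has a centered simple operator, and a port at each non-root end.
- In the complex case, an edge may be *marked*.

A non-root vertex is *linear* if it has exactly one child, its two edges use the same port there, and they are both marked or both unmarked. **We require the weight of every linear vertex to have mean zero on every tile.**

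Place the root at a pixel $i$ and the other vertices on distinct tiles. The tile of $i$ may be used. An edge with operator $T$ then joins a parent pixel $j$ to a child pixel $j'$. It contributes $T_{jj'}$, conjugated if the edge is marked. A port missing from an incomplete boundary tile contributes zero.

Let $Y_t(i)$ be the sum, over all placements of the tree $t$, of the product of its entries and weights. The conjugate of a tree sum is again a tree sum.

Define a symmetric kernel $\mathcal K(t,i;t',i')$ by induction on depth. It is zero unless $i=i'$ and, in the complex case, exactly one root edge is marked, say that of $t'$. Otherwise, let the root edges have operators $T,T'$ and lead to vertices $v,v'$. Put

$$\mathcal K=\Delta(TbT'^*)_i,\qquad b_j=\mathbb E[\omega_v(Q)\omega_{v'}(Q)]\sum_{\text{bijections}}\prod\mathcal K. \tag{14}$$

Here $Q$ is the tile of $j$, and $b_j$ is set to zero unless both root edges end at the port of $j$. The bijections match the subtrees below $v$ with those below $v'$, each rooted at its port in $Q$.

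**Lemma 2.** Let $i_1,\dots,i_m$ lie in a set $\mathcal Q$ of at most two tiles. Let $\omega$ be a function of $\zeta$ on $\mathcal Q$ with bounded moments. Uniformly in the pixels,

$$\mathbb E\Big[\omega\prod_aY_{t_a}(i_a)\Big]=\mathbb E\omega\sum_{\text{pairings}}\ \prod_{\{a,b\}}\mathcal K(t_a,i_a;t_b,i_b)+O(N^{-1/2}).$$

The formula is unchanged if some trees are required to avoid $\mathcal Q$. If some pairs of trees are required to use disjoint tiles, the pairings containing those pairs are omitted.

*Proof.* Group the placements according to which vertices share a tile and which lie in each tile of $\mathcal Q$. Identify vertices sharing a tile, and merge everything in $\mathcal Q$ into one root. This gives finitely many connected multigraphs $\Gamma$, whose non-root vertices run over distinct tiles outside $\mathcal Q$.

Averaging over $\zeta$ gives each vertex a bounded deterministic weight. Averaging over $D$ gives zero unless $\Gamma$ is *balanced*. In the real case this means that each port carries an even number of edge ends. In the complex case, writing $\overline{T_{jj'}}=(T^*)_{j'j}$, it means that each port occurs equally often as a row index and as a column index.

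For balanced $\Gamma$ there remains $\mathbb E\,\Sigma(\Gamma)$, where $\Sigma(\Gamma)$ sums the products of weights and of entries of the matrices $T^\circ$.

*Removing a vertex.* Let $v$ be a non-root vertex of degree two, whose edges lead to pixels $j,j'$. By balance, summing $v$ over all tiles gives $(T^\circ bT'^\circ)_{jj'}$ for a profile $b$. Split this operator into its mean and its centered part, and subtract the forbidden tiles. Then $\Sigma(\Gamma)$ is a signed sum of terms of three kinds.

1. The two edges are replaced by one edge with a centered simple operator.
2. If $j=j'$, they are deleted, and the neighbor's weight is multiplied by $\Delta(TbT')_j$.
3. The vertex $v$ is merged with another vertex.

All the new graphs are connected and balanced, and have fewer vertices.

Suppose no such vertex remains, there are $V$ non-root vertices, and there is at least one edge. The non-root degrees are at least four and the root degree is at least two. So there are at least $2V+1$ edges, and Lemma 1 and Hölder's inequality give $\mathbb E|\Sigma(\Gamma)|\le CN^{-1/2}$.

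Call $\Gamma$ *bad* if it has a loop, or two distinct vertices joined by three edge-disjoint paths. The removed vertex carries no loop and cannot be one of these two vertices, so each of the three operations preserves badness. By induction, bad graphs contribute $O(N^{-1/2})$.

*The surviving graphs.* If $\Gamma$ is balanced and not bad, every edge lies on exactly one cycle. Orient each edge away from the root of its original tree. Fix a cycle, let $o$ be its vertex nearest the root, and let $v\ne o$ lie on it.

Delete the edges of the cycle, and let $H$ be the component of $v$. It does not contain the root, and it is attached to the rest only through the two cycle edges at $v$. Hence at least one of those edges points into $v$.

Suppose exactly one does. Then every original vertex in $H$ belongs to the tree owning that edge. That tree is placed injectively, so $H$ has no cycle. Since all degrees in $H$ are even, $H=\{v\}$. Thus $v$ is a single original vertex with one child. Balance makes it linear, so its averaged weight is zero and the term vanishes.

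In every surviving term, both cycle edges therefore point into each $v\ne o$. Every cycle is then a double edge pointing away from the root. Each non-root vertex consists of exactly two original vertices, from different trees. Such a graph is the same thing as a pairing of the trees, together with a rooted isomorphism for each pair. It respects the restrictions in the lemma exactly when no forbidden pair is used.

*Evaluation.* Remove the leaves of this doubled tree one at a time. Operation 1 creates a loop. Operation 3 creates a loop or three edge-disjoint paths. Only operation 2 contributes, and it produces the recursion (14). ∎

Let $\hat z_0,\dots,\hat z_{k-1}$ be finite sums of tree sums with unmarked root edges. Suppose that $\mathcal K$, extended bilinearly, is the covariance of a Gaussian family $\hat Z$. We take $\hat Z$ independent of $\zeta$. By the definition of $\mathcal K$, it is independent across pixels.

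For trees rooted in one tile $Q$, define the *forest sum* as the expansion of $\prod_aY_{t_a}(i_a)$, restricted to placements in which the trees avoid $Q$ and each other.

**Lemma 3.**

(a) We have $\mathbb E\Phi(\zeta,\hat z)-\mathbb E\Phi(\zeta,\hat Z)\to0$ uniformly over functions $\Phi$ of at most two tiles whose values and local Lipschitz constants obey a fixed polynomial bound.

(b) For any weight $\omega$, the difference between $\omega(Q)\,{:}\prod_aY_{t_a}(i_a){:}$ and $\omega(Q)$ times the forest sum tends to zero in $L^2$, uniformly in $Q$. The Wick product is formed with $\mathcal K$.

*Proof.* (a) Take any sequence of tiles and functions. Along a subsequence, $\Phi$ converges locally uniformly, and the law of $(\zeta,\hat Z)$ on those tiles converges to a sub-Gaussian law. By Lemma 2, the moments of $(\zeta,\hat z)$ have the same limits. The limiting law is determined by its moments, and the moment bounds give uniform integrability.

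(b) Expand the squared norm and apply Lemma 2. The Wick subtraction and the forest restriction have the same effect: each removes the pairings with a pair inside that factor. All the inner products therefore equal $\mathbb E|\omega(Q)|^2$ times the sum of $\prod\mathcal K$ over bijections between the trees and their conjugates, up to $O(N^{-1/2})$. ∎

### C.2 Induction Argument

Fix $\varepsilon>0$ and take $\ell=\lceil1/\varepsilon\rceil$. A quantity is *small* if its upper limit in $N$ tends to zero with $\varepsilon$. Write $a\approx b$ if $\frac1N\mathbb E\|a-b\|^2$ is small. From here on, $C$ is independent of $\varepsilon$.

For each $t$ we construct three objects.

- A map $\hat f_t$. Its $i$th coordinate is a Wick polynomial in the variables $z_{r,j},\overline{z_{r,j}}$, for $r<t$ and $j$ in the tile of $i$. Its coefficients are weights, and the coefficient of each monomial $z_{r,i}$ has mean zero.
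- A vector $\hat u_t$. It is obtained from $\hat f_t(\zeta,\hat z)$ by expanding in trees and replacing Wick products with forest sums.
- A vector $\hat z_t=\sum_{r\le t}\hat T_{tr}\hat u_r$, where $\hat T_{tr}$ is centered, simple and within $\varepsilon$ of $T_{tr}$.

Multiplying a weighted forest sum by $\hat T_{tr}$ attaches a new root edge. The vertex below that edge is linear only for the monomials $z_{r,i}$, whose weights have mean zero. Hence $\hat z_t$ is a finite sum of tree sums. By (14) and the orthogonality of Wick products, its kernel is given by (13), with $\hat T$ in place of $T$ and $\hat f_t(\zeta,\hat Z)$ in place of $U_t$. In particular, the kernel is a covariance.

The hypothesis $H_k$ states that, for $t<k$:

1. $u_t\approx\hat u_t$ and $z_t\approx\hat z_t$.
2. $\hat f_t(\zeta,\hat Z)\approx f_t(\zeta,\hat Z)$, and $\mathbb E|\hat f_{t,i}(\zeta,\hat Z)|^2\le C$ for all $i$.
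3. The covariances of $\hat Z_0,\dots,\hat Z_{k-1}$ are bounded by $C$. Their absolute differences from those of $Z$ have small pixel averages.

The hypothesis $H_0$ is empty.

### C.3 The Induction Recursion

Assume $H_k$. Couple $Z$ and $\hat Z$ at each pixel through the square roots of their covariance matrices. Item 3 then gives $Z_t\approx\hat Z_t$ for $t<k$.

Define $f_i'$ from $f_{k,i}$ in two steps. Set the inputs outside the tile of $i$ to zero, and then convolve in $z$ with a Gaussian of standard deviation $\varepsilon$. On inputs with bounded second moments,

$$\|f_i'-f_{k,i}\|_{L^2}\le C\varepsilon+C\sum_{j\notin\mathrm{tile}(i)}\kappa(i-j).$$

So $f'\approx f_k$ on such inputs. Each $f_i'$ is $C$-Lipschitz. For fixed $\varepsilon$, its $z$-derivatives of each positive order are bounded and Lipschitz.

Conditionally on $\zeta$, expand $f_i'(\zeta,\hat Z)$ in Wick products and truncate at degree $\ell$. By (11), the squared error is at most $C/\ell$. The coefficients are Lipschitz functions of $\zeta$ on the tile, so they are weights. To obtain $\hat f_{k,i}$, subtract

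$$\lambda_i=\sum_{r<k}\beta_{r,i}\hat Z_{r,i},\qquad \beta_{r,i}=\mathbb E\frac{\partial f_i'}{\partial z_{r,i}}(\zeta,\hat Z),$$

using the Wirtinger derivative in the complex case. This centers the required coefficients.

By Gaussian integration by parts, $\lambda_i$ is the orthogonal projection of $f_i'$ on the span of the $\hat Z_{r,i}$. Since $|\beta_{r,i}|\le C$,

$$\mathbb E|\lambda_i|^2\le C\sum_{r<k}\big|\mathbb Ef_i'(\zeta,\hat Z)\overline{\hat Z_{r,i}}\big|.$$

The right side has a small pixel average, by the coupling and the orthogonality assumed in the theorem. Also, $\hat f_{k,i}$ is an orthogonal projection of $f_i'$, so its second moment is at most $C$. This proves item 2.

Next,

$$u_k\approx f_k(\zeta,\hat z)\approx f'(\zeta,\hat z)\approx\hat f_k(\zeta,\hat z)\approx\hat u_k.$$

The first step uses the Lipschitz property. The second uses $\mathbb E|\hat z_{t,i}|^2\le C+o(1)$, from Lemma 2. The third is Lemma 3(a) applied to $|f_i'-\hat f_{k,i}|^2$, and the fourth is Lemma 3(b). The operator norms are bounded, so $z_k\approx\hat z_k$. This proves item 1.

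By item 2 and the coupling, the profiles $\mathbb E[\hat f_t\overline{\hat f_{t'}}]$ are bounded by $C$ and close to $\mathbb E[U_t\overline{U_{t'}}]$ in pixel average. Item 3 follows from (9) and (13). Thus $H_{k+1}$ holds.

Finally, let $\varphi,\psi$ be local. In $\frac1N\varphi^*\psi$, replace $z$ by $\hat z$ and restrict each coordinate to its tile. The error is small in $L^1$. Different tiles are independent under $(\zeta,\hat Z)$. Lemma 3(a), applied to pairs of tiles, therefore shows that the resulting average is within $o(1)$ in $L^2$ of its Gaussian expectation. Undo the restriction, replace $\hat Z$ by $Z$, and let $\varepsilon\to0$. ∎

## D Proof of Theorem 1

By induction, $U_k$ is a local function of $(\zeta,Z_0,\dots,Z_{k-1})$. Integration by parts on the support of the Gaussian law at pixel $i$ gives regression coefficients bounded by a multiple of the Lipschitz constant. The least-norm coefficients are therefore bounded. It follows that $W_{kt}$ is admissible, $R_{kt}$ is a profile, and $\tilde U_k$ and $P_k$ are local functions of $(\zeta,Z)$.

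For the actual iterates, define $\tilde u_k=u_k-\sum_{r<k}B_{kr}z_r$ and $z_k=\sum_{t\le k}T_{kt}\tilde u_t$. Then, exactly,

$$p_k=L_k\Big(\tilde u_k+\sum_{r<k}B_{kr}z_r\Big)=\sum_{t\le k}W_{kt}\tilde u_t=z_k+\sum_{t\le k}R_{kt}\tilde u_t.$$

So $\tilde u_k$ and $p_k$ are the same local functions of $(\zeta,z)$ as $\tilde U_k$ and $P_k$ are of $(\zeta,Z)$. Regression supplies the orthogonality, and Theorem 3 applies. ∎

**Proof of Corollary 1.** Apply Theorem 3 to (2), with an initial step $u_{-1}=w$, $z_{-1}=0$. The choice of $\alpha_{2k}$ centers $L_k$. Since $s$ is symmetric, $\Delta$ vanishes on operators that are odd in $S$. This centers $L_k'$ and removes the cross terms between $L$ and $L'$ in (13), which gives (5).

The choice of $\alpha_{1k}$ makes $U_{k+1,i}$ orthogonal to $Z_{k,i}$. Each earlier $Z_{r,i}$ is a multiple of $Z_{k,i}$ plus a centered variable independent of $(\zeta,Z_k)$. Hence it is also orthogonal to $U_{k+1,i}$. ∎

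**Parameters computed from the iterates.** Suppose the scalar $\alpha_{1k}$ is the pixel average of a local map, such as the diagonal derivative of a smooth network or a difference quotient. Suppose this map and the denoiser are uniformly Lipschitz in the precision parameter.

Theorem 1 and the law of large numbers then show, one iteration at a time, that each parameter is within $o(1)$ of a deterministic value. Substituting these values changes the iterates by $o(\sqrt N)$ in probability, provided the deterministic $\alpha_{jk}$ stay in a compact subset of $(0,1)$.

**Permuted singular values.** Let $|s'|$ be a uniformly permuted bounded list whose empirical law converges to that of $|s_\xi|$. Let the $L_k$ be fixed continuous functions of $S$. Generate $s_\xi$ as a monotone odd function of i.i.d. uniform variables $t_\xi\in[-1,1]$. Order $|s'|$ like $|t|$, and give it the signs of $t$.

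For each $\eta>0$, convergence of quantiles gives a bounded function $\phi$ with $\mathbb E\phi(t_\xi)^2\le\eta$ such that, with probability tending to one, $|L_k(s_\xi')-L_k(s_\xi)|\le\phi(t_\xi)$ for all $\xi$.

Apply Theorem 1 with filters built from $t$, and with one extra step that multiplies $u_k$ by $D^*F^*\mathrm{diag}(\phi(t))FD$. Every operator $W$ in that step has $\frac1N\mathbb E\|W\|_F^2\le C\eta$, so the output has mean square $O(\eta)$. By induction, the iterates for $s'$ and $s$ differ by $o(\sqrt N)$ in probability.

## E Proof of Theorem 2

We first work under the assumptions of (c). Thus $\mu I\preceq\nabla^2\rho\preceq C_\rho I$, and the Hessian is banded. For use in Appendix F, we allow $\rho_i$ to depend on $\zeta_i$. We then require its growth bound to hold jointly and $\nabla\rho$ to be local in $(\zeta,v)$.

For $\gamma_1\in[c,C]^N$, the real Jacobian of $g$ is

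$$\gamma_1^{-1/2}R\,\gamma_1^{1/2},\qquad R=\gamma_1^{1/2}(\gamma_1+\nabla^2\rho)^{-1}\gamma_1^{1/2},\qquad 0\preceq R\preceq\vartheta I,$$

for a constant $\vartheta<1$. By a Neumann series, the entries of the inverse decay exponentially with distance. Subtracting two optimality conditions then shows that $g$ is local.

### E.1 Existence of a Bounded Fixed Point

Fix $\Lambda>0$ and take $(\gamma_2,\tau_2)\in[\mu,C_\rho]^N\times[0,\Lambda]^N$. Put $G=(S^2+\gamma_2)^{-1}$ and $\gamma_1=1/\Delta(G)-\gamma_2$. By monotonicity of the inverse and the Woodbury identity,

$$(s_{\max}^2+\gamma_2)^{-1}\preceq G\preceq\gamma_2^{-1}-\frac{\gamma_2^{-1}S^2\gamma_2^{-1}}{1+s_{\max}^2/\mu}.$$

Since $\Delta(S^2)=\mathbb Es_\xi^2>0$, this gives $\gamma_1\in[c,C]^N$.

Define $\tau_1$ by (5), and let $Z=\sqrt{\tau_1}\,h$. Let $\alpha_i$ be the expected normalized trace of the $i$th diagonal block of $R$ at $x^0+Z$. That block is symmetric, so integration by parts gives $\mathbb E[g(x^0+Z)\overline Z]=\alpha\tau_1$. Put

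$$U=f(Z):=\frac{g(x^0+Z)-x^0-\alpha Z}{1-\alpha}.$$

The Hessian bounds give $\gamma_1/(\gamma_1+C_\rho)\le\alpha\le\gamma_1/(\gamma_1+\mu)$. Hence

$$(\gamma_2,\tau_2)\mapsto\big(\gamma_1(1-\alpha)/\alpha,\ \min(\Lambda,\mathbb E|U|^2)\big)$$

maps the box continuously into itself. Brouwer's theorem gives a fixed point. There $\alpha=\gamma_1/(\gamma_1+\gamma_2)=1-\alpha_2$. Write $\lambda=\alpha\gamma_2=(1-\alpha)\gamma_1$.

It remains to remove the cap $\Lambda$. The matrix $\gamma_2^{1/2}G\gamma_2^{1/2}$ lies between $0$ and $I$, and has mean $1-\alpha$. Its centered part $M$ therefore satisfies

$$\Delta(M^2)\le\alpha(1-\alpha),\qquad L=\alpha^{-1}\gamma_2^{-1/2}M\gamma_2^{1/2}. \tag{15}$$

Let $m_j=\langle\alpha(1-\alpha)\gamma_j\tau_j\rangle$ for $j=1,2$. By (5) and (15),

$$m_1\le\langle\gamma_2\tau_2\Delta(M^2)\rangle+C\le m_2+C.$$

For $e=g(x^0+Z)-g(x^0)$, strong convexity gives $\langle\gamma_1|e|^2\rangle\le\vartheta\,\mathrm{Re}\langle\gamma_1e\overline Z\rangle$. Consequently,

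$$\mathbb E\langle\gamma_1|e-\alpha Z|^2\rangle\le\langle\gamma_1(\vartheta\alpha-\alpha^2)\tau_1\rangle\le\vartheta m_1.$$

Since $g(x^0)-x^0$ has bounded second moments, $\sqrt{m_2}\le\sqrt{\vartheta m_1}+C$. The two inequalities bound $\langle\tau_2\rangle$ independently of $\Lambda$ and $N$.

Now (10) gives $\|\tau_1\|_\infty\le C_\eta+\eta\|\tau_2\|_\infty$. Locality gives $\tau_{2,i}\le\mathbb E|U_i|^2\le C(1+\|\tau_1\|_\infty)$. Taking $\eta$ small bounds $\mathbb E|U_i|^2$ uniformly. For a large fixed $\Lambda$, the cap is inactive.

### E.2 Convergence to the Estimator

Run (2) with these profiles held fixed. Start from a profile $u_0$ with $|u_0|^2=\tau_2$ and with $u_0\overline{\mathbb EU}$ real. As in Corollary 1, Theorem 3 applies, and every $Z_k$ has variance $\tau_1$.

The covariance of $Z_0$ and $Z_1$ is real. If the covariance of $Z_k$ and $Z_{k+1}$ is real, the pair is exchangeable. Then $\mathbb E[f(Z_k)\overline{f(Z_{k+1})}]$ is real, and so is the next covariance. Hence (12) applies to every consecutive pair, conditionally on $\zeta$.

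Let $d_k=\max_i\gamma_{1,i}\mathbb E|Z_{k+1,i}-Z_{k,i}|^2$. The Jacobian of $f$ is $(1-\alpha)^{-1}\gamma_1^{-1/2}(R-\alpha)\gamma_1^{1/2}$, and $R^2\preceq\vartheta R$. So (12) gives, at each pixel,

$$\mathbb E|f(Z_{k+1})-f(Z_k)|^2\le\frac{(\vartheta\alpha-\alpha^2)\,d_k}{\gamma_1(1-\alpha)^2}\le\frac{\vartheta d_k}{\gamma_2}.$$

By (15), $\Delta(L\gamma_2^{-1}L^*)\le1/\gamma_1$. Thus (13) yields $d_{k+1}\le\vartheta d_k$.

Put $x_k=g(x^0+p_k)$ and $e_k'=G(\gamma_2u_{k+1}+Sw)$. The definitions give

$$\nabla\rho(x_k)=\lambda(p_k-u_{k+1}),\qquad S(Se_k'-w)=\lambda(u_{k+1}-p_{k+1}), \tag{16}$$

and $x_k-x^0-e_k'=\alpha(p_k-p_{k+1})$. Hence

$$\nabla J(x_k)=(S^2\alpha+\lambda)(p_k-p_{k+1}).$$

By strong convexity, $\frac1N\|x_k-\hat x\|^2$ and $\frac1N(J(x_k)-\min J)$ are both at most $C\vartheta^k+o(1)$ in probability. Since $(x^0,x_k)\simeq(x^0,g(x^0+Z))$ for every $k$, this proves (c).

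### E.3 The Convex Program

Let $u=\sqrt{\tau_2}\,h$ and $p=Lu+L'w$. Define

$$V_*=\alpha Z+(1-\alpha)U=g(x^0+Z)-x^0,\qquad V_*'=(1-\alpha)u+\alpha p=G(\gamma_2u+Sw).$$

Both $U_i$ and $p_i$ are orthogonal to $h_i$. Their second moments are $\tau_{2,i}$ and $\tau_{1,i}$. So the pair satisfies (6) with equality, with $a=\alpha\sqrt{\tau_1}$ and $b=(1-\alpha)\sqrt{\tau_2}$.

*Its objective is the limit of $\frac1N\min J$.* Theorem 3 applies to $\frac1N\rho(x_k)$, because $\rho_i$ is the product of the Lipschitz functions $1+|v|$ and $\rho_i/(1+|v|)$, where $v$ collects its arguments.

For the loss, write $Se_k'-w=SG\gamma_2u_{k+1}+(SGS-I)w$. Separate the term $\Delta(SGS-I)w$, and treat the rest as one more step in Theorem 3. The cross terms in (13) are odd in $S$ and vanish. This gives

$$\tfrac1N\|Se_k'-w\|^2-\tfrac1N\mathbb E\|SV_*'-w\|^2\to0.$$

Letting $k\to\infty$ proves the claim.

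*It is optimal.* As in (16), the gradients of the two terms of (7) at this pair are $\lambda(Z-U)$ and $\lambda(u-p)$. For any feasible $(V,V')$, Cauchy–Schwarz and (6) give, at each pixel,

$$\mathrm{Re}\,\mathbb E(Z-U)\overline V\ge\sqrt{\tau_1}\,a-\sqrt{\tau_2}\,b,\qquad \mathrm{Re}\,\mathbb E(u-p)\overline{V'}\ge\sqrt{\tau_2}\,b-\sqrt{\tau_1}\,a.$$

The sum of the left sides is thus nonnegative, and it is zero at $(V_*,V_*')$. By convexity, that pair minimizes (7). This proves (a) in the smooth, strongly convex case.

### E.4 General Penalties

Replace each $\rho_i$ by its Moreau envelope with parameter $\varepsilon$. Convolve with a Gaussian of standard deviation $\varepsilon$, and add $\varepsilon|v_i|^2$. The resulting penalty $\rho^\varepsilon$ satisfies the assumptions of (c), and

$$|\rho^\varepsilon(v)-\rho(v)|\le C\varepsilon(N+\|v\|^2).$$

By coercivity, near-minimizers of $J$ satisfy $\|v\|^2\le C(N+\|y\|^2)$, and near-minimizers of (7) satisfy $\mathbb E\|V\|^2\le CN$. These bounds are uniform for small $\varepsilon$. Both normalized optimal values therefore move by $O(\varepsilon)$, which proves (a).

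Suppose now that $\rho$ is strongly convex. The minimizer for $\rho^\varepsilon$ is then within $O(\sqrt{\varepsilon N})$ of $\hat x$. The feasible set (6) is convex, so the first components of any two $O(\varepsilon)$-optimal pairs are also within $O(\sqrt{\varepsilon N})$ in $L^2$. Apply (c) to $\rho^\varepsilon$ and let $\varepsilon\to0$ to obtain (b). ∎

## F Proof of Corollary 2

Let $v_i^0$ be a bounded function of $x_i^0$, and put

$$\mathcal B=\{v:\ v=v^0\text{ on }\Omega,\ |v|\le\theta\text{ off }\Omega\}.$$

We first show that, in probability,

$$\tfrac1N\min_{v\in\mathcal B}\|(I-\Pi)v\|^2-\inf_{\text{feasible},\ V\in\mathcal B}\tfrac1N\mathbb E\|(I-\Pi)V'\|^2\to0. \tag{17}$$

Apply Theorem 2(a) with the complementary mask, zero image, zero noise and penalty $\Lambda\,\mathrm{dist}(v,\mathcal B)^2$. Its gradient is Lipschitz in $v_i$, $v_i^0$ and $1_{\{i\in\Omega\}}$, and stays so after smoothing. Hence Appendix E applies.

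Both problems in (17) have bounded value. For the second, take $V=1_\Omega v^0$ and $V'=Ch$. Near-minimizers of the penalized problems therefore have mean squared distance $O(1/\Lambda)$ from $\mathcal B$. For the first problem, projecting on $\mathcal B$ changes the objective by $O(\Lambda^{-1/2})$.

For the second, project $V$ on $\mathcal B$, and let $d_i$ be the $L^2$ change at pixel $i$. On the event $i\notin\Omega$, multiply the result by a fixed unit scalar so that its coefficient $\tilde a_i$ is nonnegative. Then $|\tilde a_i-a_i|\le d_i$, and its remainder has norm at most $b_i+d_i$. Replace $V_i'$ by

$$(b_i+d_i)h_i+\min(1,\tilde a_i/a_i)\,(V_i'-b_ih_i),$$

where the last term is zero if $a_i=0$. The new pair is feasible, and $V_i'$ has moved by at most $2d_i$. Letting $\Lambda\to\infty$ proves (17).

The values $v^0$ enter (6) only through $\mathbb E[1_{\{i\in\Omega\}}|v_i^0|^2]$. So the infimum in (17) is at most $\Psi_\theta$ if $|v^0|\le1$ on $\Omega$, and at least $\Psi_\theta$ if $|v^0|\ge1$ there.

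Let $J_\mu(v)=\|v\|_1+\frac\mu2\|v\|^2$. Its subdifferential at $x^0$ is the set $\mathcal B$ with $\theta=1$ and $v^0=\mathrm{sgn}\,x^0+\mu x^0$.

*Part (a).* By (17), with probability tending to one, $\partial J_\mu(x^0)$ is at distance at least $c\sqrt N$ from the range of $\Pi$. Separation gives $e\in\ker\Pi$ with $\|e\|^2=N$ and $\mathrm{Re}\,v^*e\le-cN$ for every subgradient $v$. The nonzero entries of $x^0$ are bounded away from zero, so for $t>0$,

$$J_\mu(x^0+te)\le J_\mu(x^0)-ctN+Ct^2N.$$

Hence $J_\mu(\hat x_\mu)\le J_\mu(x^0)-c'N$. Convexity also gives $J_\mu(\hat x_\mu)\ge J_\mu(x^0)-C\sqrt N\|\hat x_\mu-x^0\|$. Together these bound the MSE below.

*Part (b).* Choose $\mu$ with $\theta(1+\mu\|x^0\|_\infty)\le1$. Apply (17) to $\theta\,\partial J_\mu(x^0)$. It gives a subgradient $v$ with $\|(I-\Pi)v\|=o(\sqrt N)$ in probability. The error $e=\hat x_\mu-x^0$ lies in $\ker\Pi$ and satisfies $0\ge\mathrm{Re}\,v^*e+\frac\mu2\|e\|^2$. Therefore $\|e\|\le2\|(I-\Pi)v\|/\mu$. ∎

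**Derivation of (8).** With $v^0=1$, the map of Section E.1 preserves profiles that are constant on the two halves. The optimal pair of Section E.3 therefore has $V'=Yh$, where $Y$ has $2\times2$ blocks that depend only on the mask of the block. The approximations above preserve this form and keep $(a_j,b_j)$ bounded. Replacing $V_i$ by its conditional mean given $h_i$ and $1_{\{i\in\Omega\}}$ shows that $(a_j,b_j)\in\mathcal R_j$.

So $\Psi_\theta$ is a minimum over a compact finite-dimensional set that does not depend on $N$. It vanishes exactly when every block of $Y$ can be chosen with range inside that of the corresponding block of $\Pi$.

- An unsampled block then has $Y=0$.
- A fully sampled block, of probability $\delta^2$, may be taken as $\mathrm{diag}(y_1,y_2)$, since off-diagonal entries only increase the row norms.
- The two singly sampled blocks, of total probability $2\delta(1-\delta)$, have $Y=(1,\pm1)^{\mathsf T}(t_1,\pm t_2)$. Averaging their parameters does not increase the mean squared row norms.

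The mean diagonal entries and mean squared row norms of $Y$ are the expressions in (8).
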